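# Lower Bounds for the Gradient Error of Trust-Region POD in Flows Driven by Two Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region proper orthogonal decomposition (TRPOD) builds its models from state snapshots of the current control, and its convergence theory assumes that these models have accurate gradients. We bound the accuracy that can be gained by lowering the POD tolerance $\tau=e^{-L}$. We consider two-dimensional Navier-Stokes flow in a square cavity, started from rest, with a steadily moving top wall, a controlled bottom wall and an $L^2$ tracking objective on the whole domain. At every Reynolds number and every analytic control, and for all snapshot times and weights, the gradient error for the worst desired state in a unit ball is at least $\exp(-C\sqrt{L\log L})$ for large $L$. It is therefore not bounded by any power of $\tau$. In a periodic channel with a trigonometric polynomial control the lower bound rises to $cL^{-3/2}$. Under a nondegeneracy condition, the projection onto the continuous-time POD space and the boundary lifting attains this order.

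**Key words.** proper orthogonal decomposition, Navier-Stokes, flow control, trust region, inexact gradients, lower bounds

**Subject classification.** Applied Numerical Mathematics

## 1. Introduction

We prove lower bounds for the gradient error of reduced order flow models that are computed from state snapshots alone. Such models underlie the TRPOD method of Arian, Fahl and Sachs [2] and remain in use, see e.g. [3, 5]. The convergence result [2, Theorem 4.4] assumes a variant of Carter's condition [6],

$$\frac{|(g-\nabla f(u))^Ts|}{\|g\|\,\|s\|}\le\zeta, \tag{1.1}$$

for the model gradient $g$ and the step $s$. The quantity that the method can monitor is the POD truncation error $\varepsilon$. An estimate $\|g-\nabla f(u)\|\le C\varepsilon^\theta$, with any $\theta>0$, would turn (1.1) into a rule for choosing the number of modes. The authors of [2] doubt that state snapshots give good gradients, but they do not quantify this.

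We show that no such estimate holds in the configuration of their second example, a cavity whose top wall moves steadily and whose bottom wall is controlled. We assume that the fluid starts from rest and that the control is analytic. Let $L=\log(1/\tau)$, where $\tau$ is the tolerance of the POD in $L^2$.

- In the cavity, the worst-case gradient error is at least $\exp(-C\sqrt{L\log L})$, in every analytic direction (Theorem 4.5). This holds for all snapshot times and weights, and it persists if a fixed number of arbitrary fields is added to the basis.
- For continuous-time POD, a bound of this form holds for almost every fixed desired state in $L^2$ and all large basis sizes (Corollary 4.7).
- In a periodic channel, for nondegenerate trigonometric polynomial controls and directions that do not vanish at $t=0$, the best worst-case error with $M$ continuous-time POD modes and the boundary lifting has the exact order $L^{-3/2}\asymp M^{-3/4}$ (Theorem 5.1). With sensitivity snapshots it is at most $Ce^{-c\sqrt M}$.

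The reason is that the two start-up boundary layers grow in a fixed ratio, while the control changes only one of them. We construct a bounded operator that cancels one layer against the other. It reduces the numerical rank of the nonlinear trajectory from order $L^2$ to at most order $L\log L$, and it leaves the leading part of the sensitivity intact.

Earlier work provides upper bounds and remedies. The closest is the estimate of Hinze and Volkwein [9] for linear-quadratic problems, which contains the projection error of the adjoint in addition to the neglected eigenvalues. Convergence results appear in [13, 16] and a posteriori bounds in [4, 11, 16]. Adjoint or sensitivity information enters the basis construction in [11, 14, 17]. To our knowledge, none of this work excludes a power law for a given Navier-Stokes flow.

Section 2 reduces the gradient error to an approximation problem, and section 3 describes the flow for small complex times. The lower bounds are proved in section 4. Section 5 treats the channel, and section 6 discusses the scope of the results.

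## 2. POD Based Models and Their Gradient Error

Let $\Omega$ be the cavity $(0,1)^2$ or the channel $(\mathbb R/\mathbb Z)\times(0,1)$. Put $\Gamma_i=\{x_2=i\}$ and $e_1=(1,0)$. We scale time and velocity so that the viscosity is one, and consider on $(0,T)$

$$\begin{gathered} y_t-\Delta y+\operatorname{div}(y\otimes y)+\nabla\mathfrak p=0,\qquad \operatorname{div}y=0,\qquad y(0)=0,\\ y=u(t)e_1\ \text{ on }\Gamma_0,\qquad y=Ue_1\ \text{ on }\Gamma_1 . \end{gathered} \tag{2.1}$$

In the cavity $y=0$ on the side walls. In the channel $y$ and $\mathfrak p$ are periodic. The numbers $T>0$ and $U\ne0$ are arbitrary, and $|U|$ is the Reynolds number. The solution concept is given in section 3.

The controls form a finite-dimensional space of functions that are real analytic on the closed interval $[0,T]$. We fix a control $u$ and a direction $v\neq0$ in this space. We write $y=y(u)$ for the state and $z=y'(u)v$ for the sensitivity. Let $X=L^2(\Omega)^2$ with norm $\|\cdot\|$, and let $\|\cdot\|_T$ be the norm of $L^2(0,T;X)$. The objective is

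$$f(u)=\tfrac12\|y(u)-y^d\|_T^2 .$$

Snapshot times and weights are described by a Borel probability measure $\mu$ on $[0,T]$. The choice in [2] is, up to normalization, a sum of point masses. We call $\mu=dt/T$ the *continuous* POD. To allow for liftings and mean fields, let $Z\subset X$ be any subspace of dimension at most $k$, and let $\xi:[0,T]\to Z$ be bounded and Borel measurable. The POD modes $\psi^j$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are those of the operator

$$\phi\mapsto\int(\phi,y(t)-\xi(t))\,(y(t)-\xi(t))\,d\mu(t).$$

We set

$$\varepsilon(M)=\sum_{j>M}\lambda_j,\qquad M(\tau)=\min\{M:\varepsilon(M)\le\tau\},\qquad W_M=\operatorname{span}\{\psi^1,\dots,\psi^M\}+Z .$$

Recall that $\varepsilon(M)$ is the least mean square distance of the snapshots from an $M$-dimensional space. Positive constants $c,C$, and the meaning of "small" and "large", may depend on $U,T,u,v,k$. They never depend on $\mu$, $Z$ or $\xi$.

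A *reduced model on a subspace* $W$ is any map $\hat y$ from controls to $L^2(0,T;W)$ that is differentiable at $u$ and does not depend on $y^d$. Galerkin models are included. We put

$$m(\cdot)=\tfrac12\|\hat y(\cdot)-y^d\|_T^2,\qquad \operatorname{err}(y^d)=f'(u)v-m'(u)v,\qquad E(W)=\|(I-P_W)z\|_T,$$

where $P_W$ is the orthogonal projection onto $W$. The following elementary lemma shows that $E(W)$ measures the best possible worst-case gradient error.

**LEMMA 2.1.** *Let $E=E(W)>0$ and $r=(I-P_W)z/E$, so that $\|r\|_T=1$.*

*(a) For every reduced model on $W$ and every $y^d$, the desired states $y^d\pm r$ give the same model function up to additive constants, and $\max_\pm|\operatorname{err}(y^d\pm r)|\ge E$.*

*(b) For one of the desired states $\hat y(u)\pm r$, the control $u$ minimizes $m$ although $|f'(u)v|\ge E$.*

*(c) The model $\hat y=P_Wy(\cdot)$ satisfies $|\operatorname{err}(y^d)|\le E\,\|y-y^d\|_T$.*

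*Proof:* Since $r(t)\perp W$, adding $\pm r$ to $y^d$ changes $m$ by a constant. It changes $f'(u)v=(y-y^d,z)_T$ by $\mp E$. This gives (a), and (b) is the case $y^d=\hat y(u)$. In (c) we have $\operatorname{err}(y^d)=(y-y^d,(I-P_W)z)_T$. □

By (a), for a step parallel to $v$, condition (1.1) can hold for both desired states only if $\|g\|\ge E/(\zeta\|v\|)$. In case (b) no step has a positive predicted reduction, so TRPOD stalls at a nonstationary control.

## 3. The Start-Up Flow

Let $H\subset X$ be the space of solenoidal fields with zero normal trace, $P$ the orthogonal projection onto $H$, and $A$ the Stokes operator. Every $\varphi\in D(A)$ satisfies

$$A\varphi=-\Delta\varphi+\nabla\mathfrak p_\varphi,\qquad \|\varphi\|_{H^2}+\|\nabla\mathfrak p_\varphi\|\le C\|A\varphi\|. \tag{3.1}$$

This is due to Kellogg and Osborn [12] for convex polygons, and it is classical for the channel. Interpolation gives $D(A^{s/2})\subset H^s$ for $0\le s\le2$, and in particular $D(A^{1/4})\subset L^4$.

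The cavity data are discontinuous at the corners. As usual, we define the steady Stokes flows $d_0,d_1\in H$ driven by the two walls by transposition:

$$(d_i,A\varphi)=-\int_{\Gamma_i}e_1\cdot\partial_n\varphi,\qquad\varphi\in D(A).$$

By the trace theorem the right side is bounded by $C\|A^{13/16}\varphi\|$. Hence $d_i\in D(A^{3/16})$.

We also have $d_i\in L^4$. In the channel, $d_0=(1-x_2)e_1$ and $d_1=x_2e_1$. In the cavity, take a smooth $\chi$ that equals one near $0$ and vanishes on $[1,\infty)$. Let $\ell=(\partial_2\Psi,-\partial_1\Psi)$ with $\Psi=x_2\,\chi(x_2/(x_1-x_1^2))$. Then $\ell\in H\cap L^\infty\cap W^{1,4/3}$, and its trace is $e_1$ on $\Gamma_0$ and zero elsewhere. Green's formula gives

$$|(\ell-d_0,A\varphi)|=|(\nabla\ell,\nabla\varphi)|\le C\|\nabla\varphi\|_{L^4}\le C\|A^{3/4}\varphi\| .$$

Thus $\ell-d_0\in D(A^{1/4})\subset L^4$. The field $d_1$ is treated by reflection.

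The step responses $S_i(t)=(I-e^{-tA})d_i$ are therefore holomorphic for $\operatorname{Re}t>0$. On bounded sets they satisfy

$$\|S_i(t)\|\le C,\qquad \|S_i(t)\|_{L^4}\le C(\operatorname{Re}t)^{-1/16}. \tag{3.2}$$

We define

$$(\mathcal Su)(t)=u(0)S_0(t)+\int_0^tu'(t-s)S_0(s)\,ds,\qquad B(a,b)(t)=-\int_0^te^{-(t-s)A}P\operatorname{div}(a\otimes b)(s)\,ds .$$

The Stokes solution is $y^S=US_1+\mathcal Su$. Problem (2.1) and its linearization are understood as

$$y=y^S+B(y,y),\qquad z=\mathcal Sv+B(y,z)+B(z,y)\qquad\text{in }L^4(0,T;L^4). \tag{3.3}$$

By (3.2), $y^S$ belongs to this space, and $B$ maps it boundedly into $C([0,T];H)\cap L^2(0,T;H_0^1)$. For $w=y-y^S$, Ladyzhenskaya's inequality gives

$$\tfrac{d}{dt}\|w\|^2+\|\nabla w\|^2\le C\|y^S\|_{L^4}^4(1+\|w\|^2).$$

The standard two-dimensional energy method [15] then yields global existence and uniqueness for both equations in (3.3). The implicit function theorem yields smooth dependence on the control.

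We introduce the Rayleigh profile

$$R_t(x)=\operatorname{erfc}\big(x/(2\sqrt t)\big),\qquad x\ge0 .$$

Let $R^{[q]}_t$ be its $q$-fold integral in time starting from $t=0$, with $R_t^{[0]}=R_t$. The next lemma uses the contraction method of Fujita and Kato [8] in complex time, cf. [15]. It matters later that the region $D$ is tangent to the imaginary axis.

**LEMMA 3.1.** *Let $q\ge0$ be the order of vanishing of $v$ at $0$.*

*(a) For some $t_*\in(0,\min\{1,T\}]$, the functions $y,z$ extend holomorphically to*

$$D=\{t\in\mathbb C:\ |t|<t_*,\ \operatorname{Re}t>|t|^{16/15}\},$$

*and on $D$*

$$\big\|y(t)-\big(u(0)R_t(x_2)+UR_t(1-x_2)\big)e_1\big\|\le C|t|^{1/3}, \tag{3.4}$$

$$\big\|z(t)-v^{(q)}(0)R_t^{[q]}(x_2)e_1\big\|\le C|t|^{q+1/3}. \tag{3.5}$$

*(b) For some $\delta\in(0,1)$, they are holomorphic and uniformly bounded in $X$ on the discs $|t-s|\le\delta s$, $0<s\le T$.*

*Proof:* The set $D$ is star-shaped with respect to $0$. All time integrals are taken along segments.

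*The Stokes part.* On $D$ we have $\operatorname{Re}(1/t)\ge|t|^{-14/15}$. Since $|\operatorname{erfc}\sigma|\le|e^{-\sigma^2}|$ for $\operatorname{Re}\sigma\ge0$,

$$|R_t(x)|\le e^{-x^2|t|^{-14/15}/4},\qquad|\partial_tR_t(x)|\le x|t|^{-3/2}e^{-x^2|t|^{-14/15}/4}. \tag{3.6}$$

Hence $\|\partial_tR_t\|_{L^{5/4}}\le C|t|^{-3/2+21/25}\le C|t|^{-2/3}$, and by integration $\|R_t\|_{L^{5/4}}\le C|t|^{1/3}$.

For a function $a(x_2)$ and $\mathfrak p\in H^1(\Omega)$, the trace embedding into $L^5$ gives

$$|(ae_1,\nabla\mathfrak p)|=\Big|\int_0^1a(x_2)\big(\mathfrak p(1,x_2)-\mathfrak p(0,x_2)\big)dx_2\Big|\le C\|a\|_{L^{5/4}}\|\nabla\mathfrak p\| . \tag{3.7}$$

In the channel the left side vanishes. For $\mathcal R(t)=R_t(x_2)e_1$ we obtain $\|(I-P)\mathcal R(t)\|\le C|t|^{1/3}$.

Define $\rho(t)$ in the complexification of $H$ by

$$(\rho(t),A\varphi)=R_t(1)\,(d_1,A\varphi)+(\mathcal R(t),\nabla\mathfrak p_\varphi),\qquad\varphi\in D(A).$$

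By (3.1), (3.6) and (3.7), $\rho$ is holomorphic, tends to zero as $t\to0$, and satisfies $\|\rho'(t)\|\le C|t|^{-2/3}$. On the side walls we have $e_1\cdot\partial_n\varphi=\pm\partial_1\varphi_1=\mp\partial_2\varphi_2=0$. As $\mathcal R$ solves the heat equation, Green's formula gives

$$\tfrac d{dt}(\mathcal R,\varphi)+(\mathcal R,A\varphi)=(d_0+\rho,A\varphi).$$

Testing with the eigenfunctions of $A$, we find

$$P\mathcal R(t)=S_0(t)+\int_0^t(I-e^{-(t-s)A})\rho'(s)\,ds .$$

Thus $\|S_0(t)-\mathcal R(t)\|\le C|t|^{1/3}$, and the reflected estimate holds for $S_1$. Taylor expansion of $u$ and $v$ now gives (3.4) for $y^S$ and (3.5) for $\mathcal Sv$.

*The nonlinear part.* For holomorphic $a:D\to L^4$ put $[a]=\sup_D(\operatorname{Re}t)^{1/16}\|a(t)\|_{L^4}$. The operator $e^{-tA}P\operatorname{div}$ has norm at most $C(\operatorname{Re}t)^{-1/2}$ from $L^2$ to $L^2$, and at most $C(\operatorname{Re}t)^{-3/4}$ from $L^2$ to $L^4$. Therefore

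$$\|B(a,b)(t)\|_{L^4}\le C|t|(\operatorname{Re}t)^{-7/8}[a][b],\qquad\|B(a,b)(t)\|\le C|t|(\operatorname{Re}t)^{-5/8}[a][b].$$

By the definition of $D$ this implies

$$[B(a,b)]\le Ct_*^{2/15}[a][b],\qquad\|B(a,b)(t)\|\le C|t|^{1/3}[a][b].$$

For small $t_*$ the first equation in (3.3) is thus solved on $D$ by contraction. By uniqueness the solution extends $y$, and (3.4) follows. Since $|s|\le|t|$ on the path of integration, both estimates remain valid if one factor and the result carry the weight $t^{-q}$. As $[t^{-q}\mathcal Sv]<\infty$, the same argument extends $z$ and proves (3.5).

*Part (b).* For small $s$ the disc $|t-s|\le s/2$ lies in $D$. By compactness it remains to extend the pair $(y,z)$ to a neighborhood of a given $s\in(0,T]$.

Put $\mathbf w=(y-y^S,z-\mathcal Sv)$. The function $\|A^{1/4}\mathbf w\|^4\le\|\mathbf w\|^2\|\nabla\mathbf w\|^2$ is integrable. So there are $s_n\uparrow s$ with $(s-s_n)\|A^{1/4}\mathbf w(s_n)\|^4\to0$.

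We restart the quadratic system (3.3) at $s_n$, in the space of bounded holomorphic $L^4$-valued functions on the sector $|\arg(t-s_n)|<\pi/4$, $|t-s_n|<2(s-s_n)$. The bilinear term has norm at most $C(s-s_n)^{1/4}$. The data have norm at most $C_s(1+\|A^{1/4}\mathbf w(s_n)\|)$. The product of these bounds tends to zero, so contraction and uniqueness give the extension for large $n$. □

Polynomial approximation on a geometric time grid gives the following standard consequence.

**COROLLARY 3.2.** *Let $L\ge1$ and $0<t_0\le T$. There is a subspace of $X$ of dimension at most $CL(1+\log(T/t_0))$ within distance $e^{-L}$ of $y(t)$ and $z(t)$ for all $t\in[t_0,T]$. Dimension $CL^2$ suffices for all $t\in[0,T]$.*

*Proof:* Cover $[t_0,T]$ by $C(1+\log(T/t_0))$ intervals $|t-s|\le\delta s/2$. Take the span of the first $CL$ Taylor coefficients of $y$ and $z$ at each center. For real $t$, (3.4) and (3.5) give $\|y(t)\|+\|z(t)\|\le Ct^{1/4}$. The last claim follows with $t_0=ce^{-4L}$. □

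## 4. Lower Bounds

Let $Y=L^2(0,\frac12)$. We use the Mellin transform

$$\int_0^\infty x^{2p-1}R_t(x)\,dx=G(p)\,t^p,\qquad G(p)=\frac{4^p\,\Gamma(p+\frac12)}{2p\sqrt\pi},\qquad\operatorname{Re}p>0 . \tag{4.1}$$

On each line $p=p_0+i\omega$ with $p_0>0$, Stirling's formula gives

$$|G(p)|\ge c\,(1+|\omega|)^{-1}e^{-\pi|\omega|/2}. \tag{4.2}$$

The first lemma says that a perturbed Rayleigh layer has numerical rank at least of order $L^2$ at accuracy $e^{-L}$.

**LEMMA 4.1.** *Let $q\ge0$ be an integer, and let $h\in C([0,T];Y)$ satisfy $\|h(t)-R_t^{[q]}\|_Y\le C_0t^{q+1/3}$ for $0<t<t_*$. Then every subspace $F\subset Y$ of dimension at most $n$, where $n\ge1$, satisfies*

$$\|(I-P_F)h\|_{L^2(0,T;Y)}\ge e^{-C\sqrt n},$$

*with $C$ depending only on $q$, $C_0$ and $t_*$.*

*Proof:* Let $N=\max\{N_0,\lceil\sqrt n\,\rceil\}$ with a large integer $N_0$. For $\sigma\in[100N,100N+1/N]$ put $t_j=e^{-\sigma-j/N}$, $j=0,\dots,N^2$.

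The transform (4.1) of $R_t^{[q]}$ is $G_q(p)t^{p+q}$, where $G_q(p)=G(p)/((p+1)\cdots(p+q))$. By (4.2), $|G_q(\frac14+i\omega)|\ge ce^{-2|\omega|}$. Plancherel's theorem gives, for every unit vector $(a_j)$,

$$\Big\|\sum_ja_jt_j^{-q-1/4}R_{t_j}^{[q]}\Big\|_{L^2(0,\infty)}^2=\frac1\pi\int_{\mathbb R}|G_q(\tfrac14+i\omega)|^2\Big|\sum_ja_je^{-i\omega j/N}\Big|^2d\omega\ge ce^{-4\pi N}.$$

In the last step we kept only $|\omega|\le\pi N$ and used Parseval's identity.

Let $h_j=t_j^{-q-1/4}h(t_j)$, extended by zero to $(0,\infty)$. It differs from $t_j^{-q-1/4}R^{[q]}_{t_j}$ by at most $Ct_j^{1/12}\le Ce^{-8N}$ in norm. Since $8>2\pi$, we obtain $\|\sum a_jh_j\|\ge ce^{-2\pi N}$.

As $N^2+1>n$, we can choose the unit vector so that $\sum a_jh_j\perp F$. The Cauchy-Schwarz inequality then gives $\sum_j\|(I-P_F)h_j\|^2\ge ce^{-4\pi N}$. Integration over $\sigma$ yields

$$\int_{e^{-102N}}^{e^{-100N}}t^{-2q-3/2}\|(I-P_F)h(t)\|^2dt\ge cN^{-1}e^{-4\pi N}.$$

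The weight is at most $e^{CN}$, and the claim follows. □

The second lemma is the central step. It writes the whole remainder in (3.4) as a small *linear* image of the Rayleigh profile, up to a polynomial in time and an exponentially small error. The idea of describing half-line heat transforms by spaces of holomorphic functions on a sector goes back at least to [1]. Here the available sector is slightly too narrow, so we need an approximate representation with a bound on its norm.

**LEMMA 4.2.** *Let $w$ be holomorphic on $D$ with values in the complexification of $Y$, real for real $t$, and suppose that $\|w(t)\|_Y\le C|t|^{1/3}$. For all large $L$ there are a linear operator $K:Y\to Y$ with $\|K\|\le\frac12$ and a $Y$-valued polynomial $\Lambda$ of degree at most $L$ such that*

$$\|w(t)-KR_t-\Lambda(t)\|_Y\le Ce^{-L}\qquad\text{for }0<t\le L^{-52}.$$

*Proof:* Let $\vartheta=\pi/2-1/L$. For large $L$ we have $\cos\vartheta>L^{-16/15}$, so the sector $0<|s|\le L^{-16}$, $|\arg s|\le\vartheta$ lies in $D$. Cauchy's formula for $w(s)/s$ on its boundary gives

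$$w(t)=\frac1{2\pi i}\oint w(s)\,\frac t{s-t}\,\frac{ds}s .$$

On the arc we expand $t/(s-t)=\sum_{j\ge1}(t/s)^j$. The terms with $j\le L$ define $\Lambda$, and the others contribute $O(e^{-L})$.

On the two rays we have $|\arg(-s)|=\pi-\vartheta$. There we use the Mellin inversion formula

$$\frac t{s-t}=-\frac12\int_{\mathbb R}\frac{(-s)^{-p}\,t^p}{\sin\pi p}\,d\omega,\qquad p=\tfrac3{10}+i\omega,$$

in which $|(-s)^{-p}/\sin\pi p|\le C|s|^{-3/10}e^{-\vartheta|\omega|}$. Since $\frac3{10}<\frac13$, the integral over $s$ converges absolutely. The rays therefore contribute

$$\int_{\mathbb R}\hat w(\omega)\,t^p\,d\omega\qquad\text{with}\qquad\|\hat w(\omega)\|_Y\le Ce^{-\vartheta|\omega|}.$$

The part $|\omega|>L$ is $O(e^{-L})$. By (4.1), the remaining part equals $\int_0^\infty\gamma(x)R_t(x)\,dx$, where

$$\gamma(x)=\int_{-L}^L\frac{\hat w(\omega)}{G(p)}\,x^{2p-1}\,d\omega .$$

For $|\omega|\le L$ we have $e^{(\pi/2-\vartheta)|\omega|}\le e$. So (4.2) gives $\|\gamma(x)\|_Y\le CL^2x^{-2/5}$.

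Put $x_0=L^{-25}$ and $Ka=\int_0^{x_0}\gamma(x)a(x)\,dx$. Then $\|K\|\le CL^2x_0^{1/10}=CL^{-1/2}\le\frac12$. For $t\le L^{-52}$ the omitted integral satisfies

$$\int_{x_0}^\infty\|\gamma(x)\|_Y\,e^{-x^2/(4t)}\,dx\le CL^2e^{-x_0^2/(8t)}\le CL^2e^{-L^2/8}\le Ce^{-L}.$$

Finally we replace $\gamma$ and $\Lambda$ by their real parts. □

With this representation the top layer can be used to cancel the bottom layer.

**LEMMA 4.3.** *Let $q$ be as in Lemma 3.1. For all large $L$ there are an operator $Q:X\to Y$ with $\|Q\|\le C$ and a subspace $F\subset Y$ with $\dim F\le CL\log L$ such that*

$$\|(I-P_F)Qy(t)\|_Y\le Ce^{-L}\qquad(0\le t\le T), \tag{4.3}$$

$$\|Qz(t)-v^{(q)}(0)R_t^{[q]}\|_Y\le Ct^{q+1/3}\qquad(0<t<t_*). \tag{4.4}$$

*Proof:* Define contractions $\Pi_0,\Pi_1:X\to Y$ by averaging the horizontal velocity along the walls:

$$(\Pi_0\phi)(x)=\int_0^1\phi_1(x_1,x)\,dx_1,\qquad(\Pi_1\phi)(x)=\int_0^1\phi_1(x_1,1-x)\,dx_1 .$$

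By (3.4) and (3.6), Lemma 4.2 applies to $\Pi_0y(t)-u(0)R_t$ and to $U^{-1}\Pi_1y(t)-R_t$. For $0<t\le L^{-52}$ it gives

$$\Pi_0y(t)=(u(0)I+K_0)R_t+\Lambda_0(t)+O(e^{-L}),$$

$$U^{-1}\Pi_1y(t)=(I+K_1)R_t+\Lambda_1(t)+O(e^{-L}).$$

We set

$$Q=\Pi_0-U^{-1}(u(0)I+K_0)(I+K_1)^{-1}\Pi_1 .$$

The norm of $Q$ is bounded independently of $L$, because $\|K_i\|\le\frac12$. The terms containing $R_t$ cancel in $Qy(t)$. So for $t\le L^{-52}$ the function $Qy$ is a polynomial of degree at most $L$, up to $O(e^{-L})$.

Let $F$ be spanned by the coefficients of this polynomial and by the image under $Q$ of the space in Corollary 3.2 with $t_0=L^{-52}$. This proves (4.3). Estimate (4.4) follows from (3.5) and (3.6), which give $\|\Pi_1z(t)\|_Y\le Ct^{q+1/3}$. □

An operator that is very small on the trajectory is also small on the retained modes.

**LEMMA 4.4.** *Let $\tau$ be small and $M\le M(\tau)$. There is a subspace $Z'\subset X$ with $\dim Z'\le2k$ such that every bounded operator $\Theta$ from $X$ into a Hilbert space that vanishes on $Z'$ satisfies*

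$$\|\Theta P_{W_M}\|\le\tau^{-1}\max_{0\le t\le T}\|\Theta y(t)\| .$$

*Proof:* Let $V=\operatorname{span}\{\psi^1,\dots,\psi^M\}$ and $Z'=Z+(I-P_V)Z$. The space $W_M$ is the orthogonal sum of $V$ and $(I-P_V)Z$. Hence $\Theta P_{W_M}=\Theta P_V$, and we may assume $M\ge1$.

By Corollary 3.2 there is $n\le C\log^2(1/\tau)$ with $\varepsilon(n)\le\tau/2$. From $\tau<\varepsilon(M-1)\le n\lambda_M+\varepsilon(n)$ we get $\lambda_M\ge\tau/(2n)\ge\tau^2$. Since $\Theta\xi=0$,

$$\|\Theta P_V\|^2\le\tau^{-2}\sum_j\lambda_j\|\Theta\psi^j\|^2=\tau^{-2}\int\|\Theta y(t)\|^2\,d\mu(t).\qquad\square$$

These lemmas combine to give the main result.

**THEOREM 4.5.** *Consider (2.1) in the cavity or the channel with $U\ne0$. Let $u$ and $v\ne0$ be real analytic on $[0,T]$, and let $k\ge0$. There are $C,\tau_0>0$ such that, for all $\mu$, $Z$ and $\xi$ as in section 2, all $0<\tau\le\tau_0$ and all $M\le M(\tau)$,*

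$$E(W_M)\ge\exp\big(-C\sqrt{L\log L}\,\big),\qquad L=\log(1/\tau). \tag{4.5}$$

*In particular, for every reduced model on $W_M$, every closed unit ball of $L^2(0,T;X)$ contains a desired state for which $|f'(u)v-m'(u)v|$ is at least this large.*

*Proof:* Take $Q$ and $F$ from Lemma 4.3 with $2L$ in place of $L$, and take $Z'$ from Lemma 4.4. Put $F'=F+QZ'$ and $\Theta=(I-P_{F'})Q$. Then $\Theta$ vanishes on $Z'$, so (4.3) and Lemma 4.4 give $\|\Theta P_{W_M}\|\le Ce^{-L}$.

By (4.4), Lemma 4.1 applies to $Qz/v^{(q)}(0)$ with a constant $C_0$ that is independent of $L$. Since $\dim F'\le CL\log L$,

$$e^{-C\sqrt{L\log L}}\le\|\Theta z\|_{L^2(0,T;Y)}\le\|\Theta P_{W_M}\|\,\|z\|_T+\|\Theta\|\,E(W_M)\le Ce^{-L}+CE(W_M).$$

For large $L$ the term $Ce^{-L}$ is less than half of the left side. This proves (4.5). The last assertion is Lemma 2.1(a). □

**COROLLARY 4.6.** *Under the assumptions of Theorem 4.5, the continuous POD satisfies, for large $M$,*

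$$e^{-C\sqrt M}\le\varepsilon(M)\le e^{-c\sqrt M},\qquad E(W_M)\ge\exp\big(-CM^{1/4}\sqrt{\log M}\,\big). \tag{4.6}$$

*The first $M$ modes of the continuous POD of the joint snapshots $y(t),z(t)$ approximate both $y$ and $z$ in $\|\cdot\|_T$ with error at most $Ce^{-c\sqrt M}$.*

*Proof:* The upper bounds follow from Corollary 3.2 and the optimality of POD. For the lower bound on $\varepsilon(M)$, note that $T\varepsilon(M)\ge\|(I-P_{W_M})y\|_T^2$, and apply Lemma 4.1 with $q=0$, $h=U^{-1}\Pi_1y$ and $F=\Pi_1W_M$. In particular all $\lambda_j$ are positive, so $M(\varepsilon(M))=M$. Now use (4.5) with $\tau=\varepsilon(M)$. □

The desired state in Theorem 4.5 depends on the basis, but this dependence can be removed. Following [10], a Borel set is *prevalent* if there is a compactly supported probability measure that gives full measure to each of its translates. Prevalent sets are dense.

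**COROLLARY 4.7.** *Under the assumptions of Theorem 4.5, use the continuous POD and choose any reduced model on each $W_M$, with gradient error $\operatorname{err}_M$. Put $L_M=\log(1/\varepsilon(M))$. For a prevalent set of $y^d\in L^2(0,T;X)$,*

$$|\operatorname{err}_M(y^d)|\ge\exp\big(-C\sqrt{L_M\log L_M}\,\big)\qquad\text{for all }M\ge M_0(y^d).$$

*For these desired states, $|\operatorname{err}_M(y^d)|/\varepsilon(M)^\theta\to\infty$ for every $\theta>0$.*

*Proof:* All $E(W_M)$ are positive by (4.6) and monotonicity. Let $r_M$ be the unit vector of Lemma 2.1 for $W_M$. To an arbitrary desired state add $\sum_{M\ge1}M^{-2}\eta_Mr_M$, where the $\eta_M$ are independent and uniformly distributed on $[-1,1]$. The law of this sum has compact support.

With the other variables fixed, $\operatorname{err}_M$ is affine in $\eta_M$ with slope $-M^{-2}E(W_M)$. Hence $|\operatorname{err}_M|\le M^{-4}E(W_M)$ has probability at most $M^{-2}$. By the Borel-Cantelli lemma this almost surely happens only finitely often. Since $M\le CL_M^2$, the factor $M^{-4}$ is absorbed by the constant in (4.5). □

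*Remark:* Under a mild stability assumption, smoother desired states do not help. Let $\mathcal X^s$ be the Hilbert scale generated by the Dirichlet Laplacian of $\Omega\times(0,T)$, and let $\hat z_M$ be the sensitivity of the $M$-th model. Suppose that $z-\hat z_M$ stays bounded in $\mathcal X^\sigma$ for some $\sigma>0$. Interpolation then gives $\|z-\hat z_M\|_{\mathcal X^{-s}}\ge cE(W_M)^{1+s/\sigma}$ for each $s>0$. Taking for $r_M$ a unit vector of $\mathcal X^s$ that attains this norm, we obtain Corollary 4.7 for prevalent $y^d\in\mathcal X^s$, with a constant that also depends on $s$, $\sigma$ and the assumed bound.

## 5. An Example with Exact Order

In the channel the solution of (2.1) is a parallel flow, and the convection term vanishes. This allows us to determine the order of $E(W_M)$. Let

$$u(t)=\sum_{\omega\in\Sigma}c_\omega e^{i\omega t},\qquad\kappa(x)=\sum_{\omega\in\Sigma}c_\omega\frac{\pi^2x^2}{\pi^2x^2+i\omega},$$

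where $u$ is real and $\Sigma\subset\mathbb R$ is a finite set containing $0$. The constant initial controls and the trigonometric control space in [2] are of this form.

Put $\varphi_j=\sqrt2\sin(j\pi x_2)e_1$ and $b_j=\sqrt2/(\pi j)$. Then $d_0=\sum b_j\varphi_j$ and $d_1=-\sum(-1)^jb_j\varphi_j$. From (3.3) we get

$$y(t)=y^{\rm trig}(t)-\sum_jb_j\big(\kappa(j)-(-1)^jU\big)e^{-\pi^2j^2t}\varphi_j, \tag{5.1}$$

$$z(t)=v(t)d_0-\sum_jb_j\big(v(0)e^{-\pi^2j^2t}+O(j^{-2})\big)\varphi_j . \tag{5.2}$$

The $O$-term is uniform in $t$. The function $y^{\rm trig}$ is a trigonometric polynomial with frequencies in $\Sigma$, so its values span a finite-dimensional space $Z_1$.

**THEOREM 5.1.** *Consider the channel with $U\ne0$, a control $u$ as above and an analytic direction $v$. Let $\tau$ be small and $L=\log(1/\tau)$.*

*(a) If $v(0)\ne0$, then $E(W_M)\ge cL^{-3/2}$ for all $\mu$, $Z$, $\xi$ as in section 2 and all $M\le M(\tau)$.*

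*(b) If $\mu=dt/T$, $d_0\in Z$ and $\kappa(j)\ne(-1)^jU$ for all $j\ge1$, then $E(W_{M(\tau)})\le CL^{-3/2}$.*

*Under both sets of assumptions, $cM^{-3/4}\le E(W_M)\le CM^{-3/4}$ for large $M$.*

For a constant control, the condition on $\kappa$ means $u\neq\pm U$.

*Proof:* (a) Let $J=\lceil2L\rceil$ and $n_0=2k+\dim Z_1+1$. For a real polynomial $a$ of degree at most $n_0$ define

$$\alpha_j=2^{-J}\sum_{l=2J}^{3J-1}\binom J{j-l}\,a(l/J),\qquad\phi=\sum_j\alpha_j\big(U+(-1)^j\kappa(j)\big)\varphi_j .$$

By counting dimensions we can choose $a$ with $\max_{[2,3]}|a|=1$ such that $\phi$ is orthogonal to $Z'$ from Lemma 4.4, to $Z_1$ and to $d_0$. We have $|\alpha_j|\le1$, and $\alpha_j=0$ outside $[2J,4J]$. Thus $\|\phi\|\le C\sqrt J$.

Let $\Phi$ be holomorphic on the closed complex $J$-neighborhood of $[2J,4J]$. The sum $\sum(-1)^j\alpha_j\Phi(j)$ consists of $J$ differences of $\Phi$ of order $J$, with coefficients at most $2^{-J}$ in modulus. Cauchy's estimate gives

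$$\Big|\sum_j(-1)^j\alpha_j\Phi(j)\Big|\le J\,2^{-J}\,\frac{J!}{J^J}\,\sup|\Phi|\le Ce^{-J}\sup|\Phi| . \tag{5.3}$$

On this neighborhood $|x|\ge J$ and $|\arg x|\le\pi/6$. So $1/x$, $\kappa(x)$ and $e^{-\pi^2x^2t}$ are bounded there, uniformly for $t\ge0$ and large $J$. We also have

$$\big(U+(-1)^j\kappa(j)\big)\big(\kappa(j)-(-1)^jU\big)=(-1)^j\big(\kappa(j)^2-U^2\big).$$

Hence (5.1) and (5.3) give $|(\phi,y(t))|\le Ce^{-J}$ for all $t$. Lemma 4.4 with $\Theta=(\phi,\cdot)$ yields $\|P_{W_M}\phi\|\le Ce^{-L}$.

For $0\le s\le1$ put $g_s(x)=\sqrt2\,e^{-\pi^2x^2s}/(\pi x)$. By (5.2) and (5.3),

$$(\phi,z(s/J^2))=-\frac{Uv(0)}J\sum_j\alpha_jg_s(j/J)+O(J^{-2})=-Uv(0)\int_2^3a(x)\,g_s(x+\tfrac12)\,dx+O(J^{-1/2}).$$

The last step uses that the binomial weights have mean $J/2$ and variance $J/4$.

If the integral vanished for all $s\in[0,1]$, then $a(x)/(x+\frac12)$ would be orthogonal on $[2,3]$ to all powers of $(x+\frac12)^2$, and $a$ would be zero. The normalized polynomials form a compact set, so the norm of the integral in $L^2(0,1)$ is bounded below. For large $J$ we conclude that

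$$c/J\le\|(\phi,z)\|_{L^2(0,T)}\le\|\phi\|\,E(W_M)+\|P_{W_M}\phi\|\,\|z\|_T\le C\sqrt J\,E(W_M)+Ce^{-L}.$$

This proves (a).

(b) Let $W=W_{M(\tau)}$, and let $\phi\perp W$ be a unit vector. Then $\|(\phi,y)\|_{L^2(0,T)}\le\sqrt{T\tau}$.

Let $\mathcal T$ be the forward shift in time by $t_1=T/(2|\Sigma|)$. The operator $\prod_{\omega\in\Sigma}(\mathcal T-e^{i\omega t_1})$ is bounded from $L^2(0,T)$ to $L^2(0,T/2)$ and annihilates $y^{\rm trig}$. It multiplies $e^{-\pi^2j^2t}$ by a factor of modulus at least $(1-e^{-\pi^2t_1})^{|\Sigma|}$.

By the theorem of Fattorini and Russell [7], the functions $e^{-\pi^2j^2t}$, $j\geq1$, have a biorthogonal family in $L^2(0,T/2)$ with norms at most $Ce^{Cj}$. Moreover $|\kappa(j)-(-1)^jU|\ge cj^{-C}$, because these numbers are nonzero values of two rational functions. Applying the difference operator and then the biorthogonal family to $(\phi,y)$ in (5.1), we obtain $|(\phi,\varphi_j)|\le Ce^{C_1j}\sqrt\tau$ for some $C_1>0$. Taking the supremum over $\phi$ gives

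$$\|(I-P_W)\varphi_j\|\le Ce^{C_1j-L/2}.$$

The coefficient of $\varphi_j$ in the series (5.2) has norm at most $Cj^{-2}$ in $L^2(0,T)$, and $d_0\in W$. Splitting the series at $J=\lfloor L/(4C_1)\rfloor$ gives

$$E(W)\le Ce^{-L/4}+C\Big(\sum_{j>J}j^{-4}\Big)^{1/2}\le CL^{-3/2}.$$

The final assertion follows from (a), (b) and (4.6), with $\tau=\varepsilon(M)$. □

*Remark:* The same tail estimate shows that $\operatorname{span}\{d_0,\varphi_1,\dots,\varphi_M\}$ has $E\le CM^{-3/2}$. For the worst-case gradient, the POD basis of the current state is thus asymptotically worse than a sine basis that uses no flow data.

## 6. Discussion and Concluding Remarks

For these flows, assumption (1.1) cannot be derived from a truncation rule of the form $\tau=c\|g\|^p$ through an a priori gradient estimate, whatever the exponent $p$. By Theorem 4.5, a worst-case gradient error $\gamma$ in the cavity requires a tolerance that is smaller than every power of $\gamma$ as $\gamma\to0$. Under the assumptions of Theorem 5.1 it requires $\tau\le\exp(-c\gamma^{-2/3})$ and of order $\gamma^{-4/3}$ modes. With snapshots of the sensitivity in the given direction, $O(\log^2(1/\gamma))$ modes make $E\le\gamma$. This gives a quantitative form to the doubt expressed in [2] and supports enrichment as in [17].

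The results have the following limits.

- They are asymptotic and concern the undiscretized flow, with worst-case or prevalent desired states. They make no claim about the particular desired states computed in [2].
- The upper bounds concern $E(W)$, which the projected model of Lemma 2.1(c) attains. We have not shown that a Galerkin model attains them.
- The proof of Theorem 4.5 needs the second moving wall, an analytic control, and snapshots from that control only. It does not cover the single-lid first example of [2].
- We do not know whether (4.5) is sharp in the cavity, or whether a negative power of $L$ is a lower bound there as it is in the channel.

## References

[1] H. Aikawa, N. Hayashi and S. Saitoh, *The Bergman space on a sector and the heat equation*, Complex Variables Theory Appl., **15** (1990), pp. 27-36.

[2] E. Arian, M. Fahl and E.W. Sachs, *Trust-region proper orthogonal decomposition for flow control*, ICASE Report 2000-25, NASA Langley Research Center, Hampton, 2000.

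[3] B. Azmi, S. Frei and F. Sauer, *Efficient receding horizon control for stabilizing 2D Navier-Stokes flows with finitely many localized actuators and POD acceleration*, arXiv:2604.15846, 2026.

[4] S. Banholzer, D. Beermann, L. Mechelli and S. Volkwein, *POD suboptimal control of evolution problems: Theory and applications*, arXiv:2404.07015, 2024.

[5] T. Breiten, S. Burela and P. Schulze, *Optimal control for a class of linear evolution equations with transformed proper orthogonal decomposition*, arXiv:2603.28442, 2026.

[6] R.G. Carter, *On the global convergence of trust region algorithms using inexact gradient information*, SIAM J. Numer. Anal., **28** (1991), pp. 251-265.

[7] H.O. Fattorini and D.L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal., **43** (1971), pp. 272-292.

[8] H. Fujita and T. Kato, *On the Navier-Stokes initial value problem. I*, Arch. Rational Mech. Anal., **16** (1964), pp. 269-315.

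[9] M. Hinze and S. Volkwein, *Error estimates for abstract linear-quadratic optimal control problems using proper orthogonal decomposition*, Comput. Optim. Appl., **39** (2008), pp. 319-345.

[10] B.R. Hunt, T. Sauer and J.A. Yorke, *Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., **27** (1992), pp. 217-238.

[11] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler and S. Volkwein, *A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization*, arXiv:2006.09297, 2020.

[12] R.B. Kellogg and J.E. Osborn, *A regularity result for the Stokes problem in a convex polygon*, J. Funct. Anal., **21** (1976), pp. 397-431.

[13] K. Kunisch and M. Müller, *Uniform convergence of the POD method and applications to optimal control*, Discrete Contin. Dyn. Syst., **35** (2015), pp. 4477-4501.

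[14] K. Kunisch and S. Volkwein, *Proper orthogonal decomposition for optimality systems*, ESAIM: M2AN, **42** (2008), pp. 1-23.

[15] R. Temam, *Navier-Stokes Equations and Nonlinear Functional Analysis*, 2nd ed., SIAM, Philadelphia, 1995.

[16] F. Tröltzsch and S. Volkwein, *POD a-posteriori error estimates for linear-quadratic optimal control problems*, Comput. Optim. Appl., **44** (2009), pp. 83-115.

[17] M.J. Zahr and C. Farhat, *Progressive construction of a parametric reduced-order model for PDE-constrained optimization*, Internat. J. Numer. Methods Engrg., **102** (2015), pp. 1111-1135.
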